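# Empirical and quasi-empirical likelihood: explicit exponential bounds with optimal exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give explicit finite sample tail bounds, in any dimension $q$, for the quasi-empirical likelihood ratios. These statistics depend on a weight $\varepsilon$ and join empirical likelihood ($\varepsilon=0$) to the multivariate self-normalized sum ($\varepsilon=1$).

For i.i.d. centered vectors whose one-dimensional marginals have kurtosis at most $\kappa$, let $u_0$ be the Chernoff critical value of the $\chi^2_q$ law at level $\alpha/4$. We show that $u_0(1+30\sqrt{\kappa u_0/n})$ is a critical value of level $\alpha$, simultaneously for all $\varepsilon\in[0,1]$, once $n\ge900\kappa u_0$. For $\kappa\ge3$ and $\alpha\le1/4$, empirical likelihood requires a sample size of this order.

For independent symmetric vectors, with no moment assumption and $0<\varepsilon<1$, the worst-case critical value is of exact order $(q+\log(1/\alpha))\log(e/\varepsilon)$. We also find the exact worst-case tail exponent. It is that of the $\chi^2$ law if and only if $\varepsilon\ge\varepsilon^*=0.41\ldots$

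## 1 Introduction

Empirical likelihood (Owen, 1990) produces confidence regions whose level is justified by a $\chi^2$ limit. To obtain a guarantee for finite $n$, Bertail, Gautherat & Harari-Kermadec (2005) mixed the Kullback discrepancy with the $\chi^2$ discrepancy, giving weight $\varepsilon$ to the latter. They bounded the resulting statistic by $1/\varepsilon$ times the self-normalized sum $T_n=n\overline Z_n'S_n^{-2}\overline Z_n$.

Their main result, Theorem 4, states that $\Pr(T_n\ge u)\le2qe^{-u/2q}$ for symmetric data. For general centered data with covariance $S^2$ and $\tilde\gamma_4=E\|S^{-1}Z_1\|^4<\infty$, it gives, for all $a>1$,
$$\Pr(T_n\ge u)\le 2qe^{1-\frac{u}{2q(1+a)}}+C(q)\Big(\frac{n^3}{\tilde\gamma_4}\Big)^{\frac{q-1}{q+1}}e^{-\frac{n}{\tilde\gamma_4(q+1)}(1-\frac1a)^2}.\tag{1}$$

In the symmetric case, Pinelis (1994) has the stronger bound $\frac{2e^3}{9}\Pr(\chi^2_q\ge u)$. Building on it, Bertail, Gautherat & Harari-Kermadec (2008) replaced the first term of (1) by one of order $u^{q/2}e^{-u/(2(1+a))}$. Three losses remain:

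- Without symmetry, the exponent is at best $u/4$ instead of $u/2$.
- The second term of (1) decays at a rate no larger than $n/q^3$, since $\tilde\gamma_4\ge q^2$.
- For quasi-empirical likelihood, $u$ must be replaced by $\varepsilon u$. Nothing is then left for empirical likelihood, and little for the very small weights under which these authors prove Bartlett-correctability.

Later work on $T_n$ has concentrated on relative errors. After Liu & Shao (2013), Jing, Liu, Wang & Zhou (2026) and Liu, Shao, Shi & Xu (2026) obtained the $\chi^2$ tail approximation for $u=o(n^{1/3})$ under a third moment, in fixed dimension. The constants of the latter paper are unspecified functions of $q$. Cai & Fang (2026) derive a version with explicit dependence on $q$ from a conjectured coupling. Ramdas & Martinez-Taboada (2026) build non-asymptotic ellipsoids from other statistics, given a known sub-Gaussian proxy.

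For empirical likelihood, the results in growing dimension are limit theorems (see Hjort, McKeague & Van Keilegom, 2009). The exponential bounds known to us require a known bound on the support (see Cappé *et al.*, 2013). Chardon, Pathak & Zhivotovskiy (2026) determine worst-case quantiles of a likelihood ratio in a different model, logistic regression.

Our aim is to remove the three losses with explicit constants, under the fourth moment assumption of (1). We work directly with the dual criterion and control its supremum by Gaussian perturbation. This PAC-Bayesian technique comes from Audibert & Catoni (2011). Oliveira (2016) applied it to smallest eigenvalues, and Chugg & Ramdas (2025) to self-normalized processes. The main additional ingredient is a differential inequality (Lemma 1), which lets us smooth a logarithm without truncating the data.

Part 2 fixes the notation. Part 3 states the bounds and their consequence for confidence regions. Part 4 discusses their optimality and their limits. The proofs of the theorems are in the appendix.

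## 2 Quasi-empirical likelihood

Let $Z_1,\dots,Z_n$ be random vectors in $\mathbb R^q$. In applications $Z_i=f(X_i,\theta)$, where $\theta$ solves $Ef(X,\theta)=0$. For $\varepsilon\in[0,1]$, put
$$\psi_\varepsilon(x)=\varepsilon\Big(x-\frac{x^2}2\Big)+(1-\varepsilon)\log(1+x),$$
with $\psi_\varepsilon(x)=-\infty$ when $\varepsilon<1$ and $x\le-1$. In dual form, the quasi-empirical likelihood ratio is
$$W_n^\varepsilon=2\sup_{\lambda\in\mathbb R^q}L(\lambda),\qquad L(\lambda)=\sum_{i=1}^n\psi_\varepsilon(\lambda'Z_i).$$
This is $2\beta_n(\theta)$ in the notation of Bertail *et al.* (2005). Thus $W_n^0$ is Owen's statistic. Also $W_n^1=T_n$, where $S_n^2=n^{-1}\sum Z_iZ_i'$ and a generalized inverse is used if needed. The statistic is invariant under invertible linear maps of the data.

For $\varepsilon>0$, the maximum of $\psi_\varepsilon$ is attained at $\varepsilon^{-1/2}$ and equals
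$$M_\varepsilon=\sqrt\varepsilon-\tfrac12+(1-\varepsilon)\log(1+\varepsilon^{-1/2}).$$
It decreases in $\varepsilon$ to $M_1=1/2$, and $M_\varepsilon=\frac12\log(1/\varepsilon)+O(1)$. We set
$$c_\varepsilon=\min\{1,\ (\log2)/M_\varepsilon\}.$$
Then $c_\varepsilon=1$ exactly when $\varepsilon\ge\varepsilon^*=0.41\ldots$, the root of $M_\varepsilon=\log2$.

If $Z$ is centered with invertible covariance $S^2$, its directional skewness and kurtosis are
$$\gamma=\sup_{\|v\|=1}|E(v'S^{-1}Z)^3|,\qquad\kappa=\sup_{\|v\|=1}E(v'S^{-1}Z)^4.$$
They satisfy $\gamma^2\le\kappa\le\tilde\gamma_4$. For a Gaussian vector $\kappa=3$, whereas $\tilde\gamma_4=q(q+2)$.

Finally, for $u>q$ and $a\ge1$, let
$$G_q(u,a)=\Big(1+a\,\frac{u-q}q\Big)^{q/2}e^{-(u-q)/2}.$$
The function $G_q(u,1)$ is the Chernoff bound for $\Pr(\chi_q^2\ge u)$.

## 3 Exponential bounds for self-normalized sums and quasi-empirical likelihood

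**Theorem 1.** *The following inequalities hold for all $n\ge1$ and $q\ge1$.*

**a)** *Let the $Z_i$ be independent and symmetric, with no moment assumption. For $0<\varepsilon<1$ and $u>q/c_\varepsilon$,*
$$\Pr(W_n^\varepsilon\ge u)\le\min\Big\{G_q(c_\varepsilon u,\,4/\varepsilon),\ \ e^{8q-c_\varepsilon u/4}\Big\}.\tag{2}$$

**b)** *Let the $Z_i$ be i.i.d. and centered, with invertible covariance and $\kappa<\infty$. For $0\le\varepsilon\le1$, $u>q$ and $a>1$,*
$$\Pr(W_n^\varepsilon\ge u)\le G_q(u,a)\,e^{(1-q/u)\mathcal R}+\exp\Big(\frac{7q}2-\frac{n\delta_+^2}{4\kappa}\Big),\tag{3}$$
*where $\delta_+=\max(\delta,0)$ and*
$$\mathcal R=\frac{\varepsilon\gamma\,(au)^{3/2}}{3\sqrt n}+\frac{27\,\kappa\,au\,(au+10q)}{256\,n},\qquad
\delta=1-\frac1a-(1-\varepsilon)(\gamma+\sqrt\kappa)\sqrt{\frac{au}n}.$$

**Remark 1.** For $\varepsilon=1$, inequality (3) bounds the same probability as (1), under the same assumption. The leading exponent is now $u/2$. In the second term, $(q+1)\tilde\gamma_4$ is replaced by $4\kappa$, and the power of $n$ by $e^{7q/2}$.

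**Remark 2.** Under symmetry, the inequality $W_n^\varepsilon\le T_n/\varepsilon$ and Pinelis' bound give the exponent $\varepsilon u/2$. Since $M_\varepsilon\le1/(2\varepsilon)$, we have $c_\varepsilon>\varepsilon$ for every $0<\varepsilon<1$. As $\varepsilon\to0$, the factor $1/\varepsilon$ in the critical value becomes $\log(1/\varepsilon)$.

**Remark 3.** Inequality (3) covers empirical likelihood. This agrees with the limits on coverage found by Tsao (2004): the second term accounts for the event that $0$ is outside the convex hull of the data.

The next result gives a critical value in closed form. It allows $\varepsilon$ to be chosen from the data, a case left open in Section 5.2 of Bertail *et al.* (2005).

**Corollary 1.** *Assume the hypotheses of Theorem 1 b). Let $0<\alpha<1$ and $x=\log(4/\alpha)$. Let $u_0>q$ solve $G_q(u_0,1)=\alpha/4$, so that $u_0\le q+2\sqrt{qx}+2x$. If $n\ge900\kappa u_0$, then*
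$$\Pr\Big(\sup_{0\le\varepsilon\le1}W_n^\varepsilon\ge u_0\big(1+30\sqrt{\kappa u_0/n}\big)\Big)\le\alpha.$$

*Proof.* Put $\Delta=\sqrt{\kappa u_0/n}\le1/30$, $a=1+10\Delta$, $u=(1+30\Delta)u_0$ and $\tau=1-q/u$. Then $au\le8u_0/3$. Using $\gamma\le\sqrt\kappa$ and $q\le u_0$, we get
$$\delta\ge\big(7.5-2\sqrt{8/3}\big)\Delta\ge4\Delta,\qquad\mathcal R\le(1.46\Delta+3.6\Delta^2)u_0\le2\Delta u_0.$$
Let $I(t)=-\log G_q(t,1)=\frac12(t-q-q\log(t/q))$. Since $I(u_0)=x$, we have $u_0\ge q+2x$. So the second term of (3) is at most $e^{7q/2-4u_0}\le e^{-x}$.

The derivative $I'(t)=\frac12(1-q/t)$ is concave and nonnegative on $[u_0,u]$. Hence $I(u)\ge x+\tau(u-u_0)/4$. Moreover $G_q(u,a)=e^{-I(u)}(1+(a-1)\tau)^{q/2}$. The logarithm of the first term of (3) is therefore at most
$$-x-7.5\,\tau\Delta u_0+5\tau\Delta q+2\tau\Delta u_0\le-x.$$
Thus $\Pr(W_n^\varepsilon\ge u)\le\alpha/2$ for each $\varepsilon$. Finally $\psi_\varepsilon=\varepsilon\psi_1+(1-\varepsilon)\psi_0$, so $W_n^\varepsilon\le\max(W_n^0,W_n^1)$. ◊

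## 4 Discussion

### 4.1 Optimality

**Theorem 2.**

**a)** *Let $0<\varepsilon<1$ and $0<\alpha<1$. Let $u^*$ be the infimum of the $u$ such that $\Pr(W_n^\varepsilon\ge u)\le\alpha$ for all $n$ and all i.i.d. symmetric samples in $\mathbb R^q$. Then*
$$2M_\varepsilon\max\{q,\log_2(1/\alpha)\}\le u^*\le8M_\varepsilon\big(8q+\log(1/\alpha)\big).$$
*For fixed $q$ and $\varepsilon$, we have $u^*\sim(2/c_\varepsilon)\log(1/\alpha)$ as $\alpha\to0$.*

**b)** *Fix $q$, $\varepsilon$, $\gamma>0$ and $\kappa\ge\max(3,1+\gamma^2)$. Let $\Pi_n(u)$ be the supremum of $\Pr(W_n^\varepsilon\ge u)$ over centered i.i.d. samples with directional skewness at most $\gamma$ and kurtosis at most $\kappa$. Let $\mathcal E(x)$ be any limit point, as $n\to\infty$, of $n^{-1}\log\Pi_n(nx)+x/2$. As $x\downarrow0$,*
$$\mathcal E(x)\sim\tfrac13\varepsilon\gamma x^{3/2}\quad\text{if }\varepsilon>0,$$
$$\kappa-1-o(1)\le\frac{256\,\mathcal E(x)}{27x^2}\le\kappa+o(1)\quad\text{if }\varepsilon=0.$$

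**c)** *Let $\kappa\ge3$ and $\alpha\le1/4$. Suppose that $\Pr(W_n^0=\infty)\le\alpha$ for every centered i.i.d. sample in $\mathbb R^q$ with directional kurtosis at most $\kappa$. Then $n\ge\frac\kappa6\max\{q,\log(1/\alpha)\}$.*

By b), neither of the constants $1/3$ and $27/256$ in $\mathcal R$ can be lowered. It also shows that, under a kurtosis bound, empirical likelihood has a smaller worst-case correction to the $\chi^2$ exponent than any fixed $\varepsilon>0$. The earlier bounds suggested the opposite ranking. By c), the sample size in Corollary 1 has the right order.

### 4.2 Non-asymptotic comparisons

Consider the example of Bertail *et al.* (2005), a standard Gaussian vector of $\mathbb R^6$ multiplied by an independent uniform variable on $[0,1]$. Here $\gamma=0$, $\kappa=5.4$ and $\tilde\gamma_4=86.4$. For $n=10^4$, the right side of (1) exceeds $1$ for every $a$ and $u$. Inequality (3) with $a=1.65$ gives $\Pr(W_n^\varepsilon\ge24)\le0.032$ for every $\varepsilon\in[0,1]$. For comparison, the asymptotic 95% critical value is $12.6$.

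Our bounds are not smaller than the earlier ones for all parameter values. For small samples (3) can be uninformative, and for symmetric data with $\varepsilon$ close to $1$ Pinelis' inequality is better at usual levels. Our bounds are of Chernoff type, so they do not give a relative error tending to zero. Using (3) requires an upper bound on $\kappa$; some restriction of this kind is unavoidable (Bahadur & Savage, 1956).

## A Proofs of the main results

We write $\psi=\psi_\varepsilon$. The letter $N$ denotes a standard Gaussian variable or vector.

### A.1 Some bounds for smoothed sums

For $p\ge0$, put $\mathcal Dp=p'^2/p-p''$, with $0/0=0$. The Cauchy–Schwarz inequality gives $\mathcal D(p_1+p_2)\le\mathcal Dp_1+\mathcal Dp_2$. Call a triple $(p,k,d)$ *admissible* if:

- $p\ge0$ is $C^1$ and piecewise $C^2$, and $p'$ has polynomial growth;
- $k$ is a positive polynomial and $d\ge0$ is a constant;
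- $\mathcal Dp\le2k$ outside a finite set, and $\mathcal Dk\le4d$.

For such a triple, let $F(y,s)=p(y)+sk(y)+ds^2$.

**Lemma 1.** *For an admissible triple, $E\log F(x+\sqrt sN,s)\ge\log p(x)$ for all $x\in\mathbb R$ and $s\ge0$.*

*Proof.* Let $B$ be a Brownian motion started at $x$, and let $\eta>0$. By Itô's formula, $\log(F(B_t,t)+\eta)$ has drift
$$\frac1{F+\eta}\Big(k+2dt+\frac{p''+tk''}2-\frac{(p'+tk')^2}{2(F+\eta)}\Big)\ge\frac{(k-\mathcal Dp/2)+t(2d-\mathcal Dk/2)}{F+\eta}\ge0.$$
Here we used $(p'+tk')^2/(p+tk)\le p'^2/p+tk'^2/k$. By polynomial growth, the stochastic integral is a martingale. Take expectations at time $s$ and let $\eta\downarrow0$. ◊

**Lemma 2.** *Let the $Z_i$ be independent, let $(p,k,d)$ be admissible, and let $\sigma,b>0$. Suppose that, for all $\lambda\in\mathbb R^q$,*
$$\prod_iEF(\lambda'Z_i,\sigma^2\|Z_i\|^2)\le e^{\Lambda(\lambda)+w'\lambda},$$
*where $w\in\mathbb R^q$ and $\Lambda$ is continuous with polynomial growth. Put $\bar\Lambda(\mu)=E\Lambda(\mu+\sigma N)$. Then*
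$$E\sup_\mu\Big\{e^{-\bar\Lambda(\mu)-b\|\mu\|^2/2}\prod_ip(\mu'Z_i)\Big\}\le\Big(\frac{e^{b\sigma^2-1}}{b\sigma^2}\Big)^{q/2}e^{\|w\|^2/(2b)}.$$

*Proof.* Let $\rho_\mu=\mathcal N(\mu,\sigma^2I)$, $\pi=\mathcal N(0,b^{-1}I)$ and
$$g(\lambda)=\sum_i\log F(\lambda'Z_i,\sigma^2\|Z_i\|^2)-\Lambda(\lambda).$$
Lemma 1 and Jensen's inequality give, for every $\mu$,
$$\sum_i\log p(\mu'Z_i)-\bar\Lambda(\mu)\le\int g\,d\rho_\mu\le\log\int e^gd\pi+\int\log\frac{d\rho_\mu}{d\pi}\,d\rho_\mu.$$
The last integral equals $\frac b2\|\mu\|^2+\frac q2(b\sigma^2-1-\log(b\sigma^2))$. By Fubini's theorem, $E\int e^gd\pi\le\int e^{w'\lambda}d\pi=e^{\|w\|^2/(2b)}$. ◊

To localize the supremum of $L$, we use the $C^2$ function
$$\omega(x)=2\int_0^xt\Big(\varepsilon+\frac{1-\varepsilon}{(1+t_+)^2}\Big)dt,\qquad x\in\mathbb R.$$
From the definition,
$$\varepsilon x^2\le\omega(x)\le x^2,\qquad\omega(x)\ge x^2-\tfrac43(1-\varepsilon)x_+^3,\qquad\omega''\le2,\tag{4}$$
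and $\omega(rx)\ge r^2\omega(x)$ for $0\le r\le1$. On the domain of $\psi$, we also have $2(\psi(x)-x\psi'(x))=-2\int_0^xt\psi''(t)\,dt\ge\omega(x)$.

**Lemma 3.** *Let $u,R>0$ and $0<\tau<1$. Suppose that $W_n^\varepsilon\ge u$, and that $\sum_i\omega(\mu'Z_i)\ge u$ whenever $\|\mu\|=R$. Then*
$$\sup_{\|\mu\|\le\tau R}2L(\mu)\ge(2\tau-\tau^2)u.$$

*Proof.* Fix $0<u'<u$. There are a unit vector $v$ and $r_1>0$ such that the concave function $l(r)=2L(rv)$ satisfies $l(r_1)\ge u'$. The properties of $\omega$ give
$$l(r)-rl'(r)\ge u'r^2/R^2\qquad\text{for }0<r\le\min(r_1,R).\tag{5}$$
If $r_1>R$, then $l(R)\ge u'$. This follows from (5) when $l'(R)\ge0$, and from concavity otherwise. So we may assume $r_1\le R$.

If $r_1\le\tau R$, the supremum is at least $u'$. Otherwise, (5) shows that $l(r)/r+u'r/R^2$ is nonincreasing on $(0,r_1]$. Hence
$$\frac{l(\tau R)}{\tau R}+\frac{u'\tau}R\ge\frac{u'}{r_1}+\frac{u'r_1}{R^2}\ge\frac{2u'}R,$$
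that is, $l(\tau R)\ge(2\tau-\tau^2)u'$. Let $u'\uparrow u$. ◊

The next lemma takes the place of the usual bound on the smallest eigenvalue of $S_n^2$.

**Lemma 4.** *Assume the hypotheses of Theorem 1 b), with $S^2=I$, and let $R^2=au/n$. Then*
$$\Pr\Big(\inf_{\|\mu\|=R}\sum_i\omega(\mu'Z_i)<u\Big)\le\exp\Big(\frac{7q}2-\frac{n\delta_+^2}{4\kappa}\Big).$$

*Proof.* We may assume $\delta>0$. For $t>0$, the function $p=e^{-t\omega}$ satisfies $\mathcal Dp=t\omega''p\le2t$. So $(p,t,0)$ is admissible.

We have $p\le1-t\omega+t^2\omega^2/2$ and $E(\lambda'Z_1)_+^3\le\frac12(\gamma+\sqrt\kappa)\|\lambda\|^3$. By (4), Lemma 2 applies with $w=0$ and
$$\Lambda(\lambda)=n\Big(-t\|\lambda\|^2+t\sigma^2q+\tfrac23t(1-\varepsilon)(\gamma+\sqrt\kappa)\|\lambda\|^3+\tfrac12t^2\kappa\|\lambda\|^4\Big).$$
Take $\sigma^2=R^2/(7q)$ and $b=\sigma^{-2}$. For $\|\mu\|=R$ and $\lambda=\mu+\sigma N$,
$$E\|\lambda\|^2=R^2+\sigma^2q=\tfrac87R^2,\qquad E\|\lambda\|^4\le\big(1+\tfrac67+\tfrac3{49}\big)R^4\le2R^4.$$
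The Cauchy–Schwarz inequality then gives $E\|\lambda\|^3\le(\frac87\cdot\frac{94}{49})^{1/2}R^3\le\frac32R^3$. Therefore
$$\bar\Lambda(\mu)\le-tu-tnR^2\delta+nt^2\kappa R^4.$$
Also $bR^2/2=7q/2$. By Lemma 2 and Markov's inequality, the probability is at most $\exp(7q/2-tnR^2\delta+nt^2\kappa R^4)$. Choose $tR^2=\delta/(2\kappa)$. ◊

### A.2 Proof of Theorem 1 b)

By invariance we may assume $S^2=I$.

**i) An admissible triple.** Put $A=27/256$, $p_0(y)=1+y+Ay^4$ and $p_1(y)=e^{y-y^2/2}$. With $y=4v/3$,
$$p_0=\tfrac13(v+1)^2(v^2-2v+3),\qquad p_0'(y)=1+v^3,\qquad p_0''(y)=\tfrac94v^2.$$
Hence $p_0\ge(1+y)_+$. For $v\ne-1$,
$$1-y+\tfrac9{16}y^2-\mathcal Dp_0=\frac{v^2(3v^2-22v+53)}{12(v^2-2v+3)}\ge0.$$

Next, let $Q$ be a polynomial with $Q(0)=1$ such that $Q'+(y-1)Q$ has the sign of $y$. Then $Q/p_1$ is minimal at $0$, so $p_1\le Q$. We use two such polynomials:

- For $Q=1+y+\frac9{16}y^2$, the expression equals $y(18+7y+9y^2)/16$.
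- For $Q=1+y-y^3/3+y^4/15$, it equals $y^3(y-3)^2/15$.

(A related cubic bound on $p_1$ appears in Fan, Grama & Liu, 2015.) Note also that $\mathcal Dp_1=p_1$.

Define
$$p=\varepsilon p_1+(1-\varepsilon)p_0,\qquad k(y)=\tfrac12\big(1+(2\varepsilon-1)y+\tfrac9{16}y^2\big),\qquad d=\tfrac9{64}.$$
Subadditivity of $\mathcal D$ gives $\mathcal Dp\le2k$. We have $k>0$, $k'^2\le\frac98k$ and $k''=\frac9{16}$, so $\mathcal Dk\le4d$. The triple is thus admissible. The inequality of arithmetic and geometric means gives $e^\psi\le p$. Since $1/15\le A$,
$$F(y,s)\le1+y-\frac{sy}2+\Big[\frac s2-\frac\varepsilon3(y^3-3sy)+Ay^4+\frac9{32}sy^2+\frac9{64}s^2\Big].\tag{6}$$

**ii) The exponential moment.** Take $y=\lambda'Z_1$ and $s=\sigma^2\|Z_1\|^2$. Let $\Lambda(\lambda)$ be $n$ times the expectation of the bracket in (6), and let $w=-\frac n2\sigma^2E(\|Z_1\|^2Z_1)$. Since $Ey=0$, the hypothesis of Lemma 2 holds.

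By the Cauchy–Schwarz inequality,
$$E(\mu'Z_1)^2\|Z_1\|^2\le\kappa q\|\mu\|^2,\qquad E\|Z_1\|^4\le\kappa q^2,\qquad\|w\|^2\le\tfrac14(n\sigma^2)^2\kappa q^2.$$
If $y=x+\sqrt sN$, the means of $y^2$, $y^3-3sy$ and $y^4$ are $x^2+s$, $x^3$ and $x^4+6sx^2+3s^2$. So, for $\|\mu\|\le r$,
$$\bar\Lambda(\mu)\le\frac{n\sigma^2q}2+\mathcal R_1,\qquad\mathcal R_1=\frac{\varepsilon\gamma nr^3}3+\frac{n\kappa}{256}\big(27r^4+234q\sigma^2r^2+189q^2\sigma^4\big).$$
Choose $\sigma^2=1/(n+b)$, so that $n\sigma^2+b\sigma^2=1$. Lemma 2 gives
$$E\exp\sup_{\|\mu\|\le r}L(\mu)\le\Big(1+\frac nb\Big)^{q/2}\exp\Big(\frac{br^2}2+\mathcal R_1+\frac{\kappa q^2}{8b}\Big).\tag{7}$$

**iii) Choice of the parameters.** Take
$$\tau=1-\frac qu,\qquad R^2=\frac{au}n,\qquad r=\tau R,\qquad b=\frac{n(1-\tau)}{a\tau}.$$
Then $n/b=a(u-q)/q$, $br^2=\tau(1-\tau)u$ and $n\sigma^2\le\min(1,a\tau)$. Using $q=(1-\tau)u$, we obtain
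$$\mathcal R_1+\frac{\kappa q^2}{8b}\le\frac{\tau^3\varepsilon\gamma(au)^{3/2}}{3\sqrt n}+\frac{\kappa\tau au}{256n}\Big(27\tau^3au+q\big(234\tau+189(1-\tau)+32\big)\Big)\le\tau\mathcal R.$$
By (7) and Markov's inequality,
$$\Pr\Big(\sup_{\|\mu\|\le\tau R}2L(\mu)\ge(2\tau-\tau^2)u\Big)\le\Big(1+a\frac{u-q}q\Big)^{q/2}e^{-\tau u/2+\tau\mathcal R}.$$
This is the first term of (3). Lemmas 3 and 4 complete the proof. ◊

### A.3 Proof of Theorem 1 a)

Write $c=c_\varepsilon$. By symmetry and conditioning, we may assume $Z_i=\xi_iz_i$, where the $z_i$ are fixed and the $\xi_i$ are independent uniform signs.

**i) The first bound.** Let $y^*=\varepsilon^{-1/2}$. For $y\ge0$, define
$$H(y)=e^{c\psi(\min(y,y^*))},\qquad p(y)=H(y),\qquad p(-y)=2-H(y).$$
Since $cM_\varepsilon\le\log2$, we have $0\le p\le2$. The function $p$ is $C^1$.

We claim that $e^{c\psi}\le p$. This is clear on $[0,\infty)$ and on $(-\infty,-1]$. For $0<y<1$, convexity of the exponential gives
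$$e^{\psi(y)}+e^{\psi(-y)}\le2\varepsilon e^{-y^2/2}\cosh y+2(1-\varepsilon)\le2.$$
Since $c\le1$, it follows that $e^{c\psi(y)}+e^{c\psi(-y)}\le2$, which proves the claim.

On $(0,y^*)$, we have
$$0\le\psi'(y)=\frac{1-\varepsilon y^2}{1+y}\le\frac1{1+y},\qquad\frac1{(1+y)^2}\le-\psi''(y)\le1.$$
Hence $H'\ge0$, and $H''=H(c\psi''+c^2\psi'^2)$ lies in $[-2c,0]$. Therefore
$$H'(y)^2=-2\int_y^{y^*}H'H''\le4c(2-H(y)).$$
It follows that $\mathcal Dp(y)=-cH\psi''\le2c$ and $\mathcal Dp(-y)=H'^2/(2-H)+H''\le4c$. Outside $[-y^*,y^*]$, $p$ is constant on each side. So $(p,2c,0)$ is admissible.

Work in the span of the $z_i$, of dimension $m\le q$, with coordinates such that $\sum z_iz_i'=I$. (If $m=0$, then $W_n^\varepsilon=0$.) Since $Ep(\xi_iy)=1$, Lemma 2 applies with $w=0$ and $\Lambda=2c\sigma^2m$. Taking $\sigma^2=1/(4c+b)$ gives
$$E\exp\sup_{\|\mu\|\le r}cL(\mu)\le(1+4c/b)^{q/2}e^{br^2/2}.$$
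By (4), the condition on $\omega$ in Lemma 3 always holds with $R^2=u/\varepsilon$. Take $\tau=1-q/(cu)$, $r=\tau R$ and $b=c\varepsilon(1-\tau)/\tau$. Lemma 3 and Markov's inequality yield
$$\Pr(W_n^\varepsilon\ge u)\le\Big(1+\frac{4\tau}{\varepsilon(1-\tau)}\Big)^{q/2}e^{-c\tau u/2}=G_q(cu,4/\varepsilon).$$

**ii) A lemma on leverages.** For $J\subset\{1,\dots,n\}$, put
$$\ell_i(J)=\sup_\lambda\frac{(\lambda'z_i)^2}{\sum_{j\in J\cup\{i\}}(\lambda'z_j)^2},\qquad\Gamma(J)=\sum_{i\notin J}\ell_i(J),$$
with $0/0=0$. Both quantities are nonincreasing in $J$. Moreover $0\le\ell_i\le1$ and $\sum_{i\in J}\ell_i(J)\le q$.

The mean of $\Gamma$ for a random $J$ was studied by Cohen *et al.* (2015). For its exponential moment, we adapt the forward and backward martingale argument of Aden-Ali *et al.* (2023).

**Lemma 5.** *If $J$ contains each index independently with probability $1/4$, then $Ee^{\Gamma(J)/32}\le2^q$.*

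*Proof.* Let the $U_i$ be independent and uniform on $[0,1]$. Put $J_t=\{i:U_i\le t\}$ and $Y=\sum_{i:\,1/8<U_i\le1/4}\ell_i(J_{U_i})$.

As $t$ increases, each $i\notin J_t$ enters at rate $1/(1-t)\ge1$. The exponential martingale of this jump process gives
$$E\exp\Big(-Y+\int_{1/8}^{1/4}\sum_{i\notin J_t}\big(1-e^{-\ell_i(J_t)}\big)dt\Big)\le1.$$
Since $1-e^{-\ell}\ge\ell/2$ on $[0,1]$ and $\Gamma$ is monotone, $Ee^{-Y+\Gamma(J_{1/4})/16}\le1$.

As $t$ decreases, each $i\in J_t$ leaves at rate $1/t$. Also $\sum_{i\in J_t}(e^{\ell_i(J_t)}-1)\le2q$. The exponential martingale in reversed time gives $Ee^Y\le\exp(2q\int_{1/8}^{1/4}dt/t)=4^q$. The Cauchy–Schwarz inequality concludes the proof. ◊

**iii) The second bound.** Let $h(y)=1+\sin y$ on $[-\pi/2,\pi/2]$, extended by $0$ on the left and by $2$ on the right. Then $\mathcal Dh\le1$, so $(h,\frac12,0)$ is admissible. We claim that
$$\exp\big(\tfrac12\min\{\psi(x),\log2\}\big)\le\tfrac34h(2x/3)+\tfrac14e^{-x^2/18}.\tag{8}$$
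This is clear for $x\le-1$ and for $x\ge3\pi/4$. In between, the right side is at least $g(x)=1+\frac34\sin(2x/3)-x^2/72$. There are three cases.

- For $0\le x\le1$, we have $g(x)\ge1+x/2-x^2/12\ge\sqrt{1+x}\ge e^{\psi(x)/2}$.
- On $[1,3\pi/4]$, $g$ is concave and exceeds $\sqrt2$ at both endpoints.
- For $-1<x\le0$, we have $g(x)\ge1-v$, where $v=|x|/2+x^2/72\le\frac{37}{72}|x|$. Then
$$-\log(1-v)\le v+\frac{v^2}2+\frac{v^3}{3(1-v)}\le v+\frac78v^2\le\frac{|x|}2+\frac{x^2}4\le-\frac{\psi(x)}2.$$

This proves (8).

By concavity and the definition of $c$, we have $c\psi(x)\le\min\{\psi(cx),\log2\}$. Apply (8), rescale $\lambda$ and expand the product. With $J$ as in Lemma 5 and independent of the signs, we get
$$e^{cW_n^\varepsilon/4}\le E_J\sup_\lambda\Big\{e^{-\sum_{j\in J}(\lambda'z_j)^2/8}\prod_{i\notin J}h(\xi_i\lambda'z_i)\Big\}.$$
Fix $J$ and write $\Gamma=\Gamma(J)$. Call $i\notin J$ *light* if $\ell_i(J)\le1/2$, and *heavy* otherwise. We bound the supremum by a product of two independent suprema. The first contains the Gaussian factor and the light indices, and the second contains the heavy indices.

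The light vectors lie in the span of $(z_j)_{j\in J}$. In coordinates on this span such that $\sum_{j\in J}z_jz_j'=I$, they satisfy $\|z_i\|^2=\ell_i/(1-\ell_i)\le2\ell_i$. Apply Lemma 2 with $b=1/4$, $\sigma^2=1/96$, $w=0$ and $\Lambda=\sigma^2\Gamma$. The first supremum has mean at most
$$(384\,e^{-383/384})^{q/2}e^{\Gamma/96}\le12^qe^{\Gamma/96}.$$

There are $K\le2\Gamma$ heavy indices. Let the $\zeta_i$ be independent with distribution function $h/2$. Then
$$\prod_{i\text{ heavy}}h(\xi_i\lambda'z_i)=2^K\,\Pr\nolimits_\zeta\big(\xi_i(\lambda'z_i-\zeta_i)>0\text{ for all heavy }i\big).$$
So the mean of the second supremum is at most the expected number of open cells cut out by the $K$ hyperplanes $\lambda'z_i=\zeta_i$. In $\mathbb R^q$, this number is at most
$$\sum_{j\le q}\binom Kj\le96^q(1+1/96)^K\le96^qe^{\Gamma/48}.$$

Lemma 5 now gives $Ee^{cW_n^\varepsilon/4}\le(12\cdot96\cdot2)^q\le e^{8q}$. Markov's inequality completes the proof of (2). ◊

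### A.4 Proof of Theorem 2

Any standardized real law can be used as the first coordinate of $Z$, the other coordinates being independent uniform signs. Adding these coordinates cannot decrease $W_n^\varepsilon$. It preserves symmetry and the absolute skewness, and it preserves any kurtosis bound $\kappa\ge3$.

**a)** The upper bound follows from (2) and $1/c_\varepsilon\le2M_\varepsilon$.

For the lower bound, first take $n=q$ Gaussian vectors. They are linearly independent, so $W_n^\varepsilon=2qM_\varepsilon$ almost surely. Next take $n=\lceil\log_2(1/\alpha)\rceil$ uniform signs. They all agree with probability $2^{1-n}>\alpha$, and then $W_n^\varepsilon=2nM_\varepsilon$.

For uniform signs and $n\to\infty$, the choice $\lambda=\overline Z_n$ gives $W_n^\varepsilon\ge n\overline Z_n^2+o_P(1)$. So $u^*$ is also at least the $(1-\alpha)$-quantile of $\chi_1^2$, which is equivalent to $2\log(1/\alpha)$. Together, these lower bounds give $u^*\ge(2/c_\varepsilon-o(1))\log(1/\alpha)$. The first bound in (2) gives the reverse inequality.

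**b)** For the upper bounds, apply (3) with $u=nx$ and $a=1+5\sqrt{\kappa x}$. For small $x$, the second term is at most $e^{7q/2-nx}$. Hence
$$\mathcal E(x)\le\tfrac13\varepsilon\gamma(ax)^{3/2}+\tfrac{27}{256}\kappa(ax)^2.$$

For the lower bounds, let $X$ have finite support and put $m=Ee^{\psi(\lambda X)}$. Let $\mathbb Q$ be the law of $X$ tilted by $e^{\psi(\lambda X)}/m$, and put $x_\lambda=2E_{\mathbb Q}\psi(\lambda X)$. A change of measure gives
$$\Pr(W_n^\varepsilon\ge nx_\lambda)\ge m^ne^{-nx_\lambda/2-\sqrt n}\;\mathbb Q^{\otimes n}\big(0\le L(\lambda)-nx_\lambda/2\le\sqrt n\big).$$
By the central limit theorem, the last factor stays away from zero. Thus $\mathcal E(x_\lambda)\ge\log m$. In both examples below, $x_\lambda$ is continuous in small $\lambda>0$ and $x_\lambda\sim\lambda^2$, so it takes every small positive value.

If $\varepsilon>0$, let $X$ have the standardized two-point law with $EX^3=-\gamma$. Its kurtosis is $1+\gamma^2$. Since $e^{\psi(y)}=1+y-\varepsilon y^3/3+O(y^4)$, we get $\log m=\varepsilon\gamma\lambda^3/3+O(\lambda^4)$.

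If $\varepsilon=0$, fix $1<\kappa'<\kappa$. Let $X=-4/(3\lambda)$ with probability $\eta=(\kappa'-1)(3\lambda/4)^4$. Otherwise let $X$ take two equally likely values, chosen so that $EX=0$ and $EX^2=1$. These values are $\pm1+O(\lambda^2)$. As $\lambda\to0$, we have $EX^3\to0$ and $EX^4\to\kappa'$, so the law eventually belongs to the class. Moreover
$$m=E(1+\lambda X)_+=1+\eta/3=1+\tfrac{27}{256}(\kappa'-1)\lambda^4.$$
Let $\kappa'\uparrow\kappa$.

**c)** Take the standardized two-point law that is negative with probability $1/\kappa$. Its kurtosis is $\kappa^2/(\kappa-1)-3\le\kappa$. If all observations are positive, then $W_n^0=\infty$. So $\alpha\ge(1-1/\kappa)^n\ge e^{-3n/(2\kappa)}$, that is, $n\ge\frac23\kappa\log(1/\alpha)$.

Now let $Z_i$ be standard Gaussian in $\mathbb R^q$ with probability $3/\kappa$, and zero otherwise. Its directional kurtosis is $\kappa$. Let $K$ be the number of nonzero observations. If $1\le K\le q$, these observations are linearly independent and $W_n^0=\infty$.

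The bound just proved gives $\Pr(K=0)\le e^{-3n/\kappa}\le\alpha^2\le1/16$. If $n\le\kappa q/6$, Markov's inequality gives $\Pr(K>q)\le1/2$. Then $\Pr(W_n^0=\infty)\ge7/16>\alpha$, a contradiction. ◊
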